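\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\cond}{\mathrm{cond}(\Theta)}
\newcommand{\sep}{\mathrm{sep}}
\newcommand{\dif}{\mathrm{dif}}
\newcommand{\diag}{\mathrm{diag}}

\title{Sharpness and complexity of linear perturbation bounds\\ for generalized invariant subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Li and Wei bounded, to first order, the largest angle by which a $p$-dimensional generalized invariant subspace of an $n\times n$ matrix pair moves under a perturbation of given Frobenius norm. We show that their condition number overestimates the optimal constant by a factor of exactly $\sqrt p$ in the worst case. For $n\ge 2p+1$, even its minimum with Sun's condition number can lose a factor arbitrarily close to $\sqrt{p-1}$. We then prove that every linear map between matrix spaces is, up to scaling, zero padding and an arbitrarily small error, the derivative of such a subspace for a triangular pair of polynomial order. It follows that the optimal constant is NP-hard to compute and, under the Exponential Time Hypothesis, has no constant-factor approximation in polynomial time. When the perturbation is bounded in the spectral norm or entrywise, approximation within any constant factor is NP-hard, and a factor $2^{(\log n)^{1-\delta}}$ is unattainable for every fixed $\delta\in(0,1)$ unless NP has quasi-polynomial algorithms. The last two statements also hold for Stewart's $\sep$ and $\dif$ in the spectral norm.
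\end{abstract}

\section{Introduction}\label{sec:intro}

Every complex square matrix is unitarily similar to an upper triangular one, and this is its Schur decomposition. The analogue for a regular pair $A,B\in\C^{n\times n}$ is the generalized Schur decomposition
\begin{equation}\label{gsd}
A=UTV^H,\qquad B=URV^H,
\end{equation}
with $U,V$ unitary and $T,R$ upper triangular. The first $p$ columns of $V$ span a generalized invariant subspace of $(A,B)$, also called a right deflating subspace. Its change under a perturbation $(\Delta A,\Delta B)$ is commonly measured by the largest canonical angle $\Theta_{\max}$.

The sensitivity of these subspaces has a long history. In 1973, Stewart \cite{Stewart} bounded it through the separations $\sep$ and $\dif$. Sun \cite{SunBook} gave a condition number $s$, which is optimal to first order when both the perturbation and the canonical angles are measured in the Frobenius norm. Normwise bounds for the whole decompositions are due to Konstantinov, Petkov and Christov \cite{KPC} and to Sun \cite{Sun95}. More recently, Petkov \cite{Petkov} developed a componentwise analysis of the Schur decomposition, and Zhang, Li and Wei \cite{ZLW} extended it to \eqref{gsd}. One outcome is the bound
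\begin{equation}\label{zlw}
\Theta_{\max}\le \cond\,\epsilon+O(\epsilon^2),\qquad
\epsilon=\left\Vert\begin{bmatrix}\Delta A\\ \Delta B\end{bmatrix}\right\Vert_F,
\end{equation}
where $\cond$ is the spectral norm of an explicit matrix. In the experiments of \cite{ZLW}, $\cond$ is close to $s$, and the two agree for $p=1$.

In this paper we ask how far \eqref{zlw} can be improved, and whether any efficiently computable constant can be optimal. We find that $\cond$ and $s$ are the norms of two unfoldings of one third-order tensor, while the optimal constant is the spectral norm of the tensor itself. This tensor comes from inverting a Sylvester operator, so one might hope that its structure makes it tractable. Our main result, Theorem~\ref{thm:real}, shows that it does not: after a polynomial increase in dimension, every tensor occurs, up to scaling and a small error. We deduce lower bounds on the quality of all polynomial-time perturbation bounds for $\Theta_{\max}$, under standard complexity assumptions.

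Hardness is known for norms of unstructured tensors and maps (e.g., \cite{HL,BBH,BRS}), and we use such results as starting points. We know of no earlier hardness result for these subspace condition numbers, or for $\sep$ and $\dif$ in the spectral norm. By contrast, $\sep$ in the Frobenius norm is a singular value, and algorithms are available for the different quantity $\sep_\lambda$ \cite{Mitchell}.

Section~\ref{sec:pre} fixes the notation and defines the optimal constants. Sections~\ref{sec:exact} and~\ref{sec:gap} compare the Frobenius-norm constant with $\cond$ and $s$. Pairs with a prescribed derivative are constructed in Section~\ref{sec:real}, and the complexity results follow in Sections~\ref{sec:frob} and~\ref{sec:spec}. We close with some examples.

\section{Preliminaries}\label{sec:pre}

We write $\Vert\cdot\Vert_2$, $\Vert\cdot\Vert_F$ and $\Vert\cdot\Vert_{\max}$ for the spectral norm, the Frobenius norm and the largest modulus of an entry. The subscript $\star$ stands for any of the three. The $i$th coordinate vector is $e_i$, the Hadamard product is $\circ$, and $[E;F]$ is the matrix with $E$ stacked above $F$. Logarithms are to base $2$. For a linear map $\Phi$ between matrix spaces, put
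\[
\Vert\Phi\Vert_{\star\to2}=\max\{\Vert\Phi(Z)\Vert_2:\Vert Z\Vert_\star\le1\},
\]
where $Z$ is complex. The \emph{coefficients} of $\Phi$ are the entries of the matrices $\Phi(e_ie_j^T)$.

Let $1\le p<n$ and $q=n-p$. Partition $U=[U_1,U_2]$, $V=[V_1,V_2]$ and
\[
T=\begin{bmatrix}T_{11}&T_{12}\\0&T_{22}\end{bmatrix},\qquad
R=\begin{bmatrix}R_{11}&R_{12}\\0&R_{22}\end{bmatrix},\qquad T_{11},R_{11}\in\C^{p\times p}.
\]
We always assume that $(T_{11},R_{11})$ and $(T_{22},R_{22})$ have no common eigenvalue. Then, for all $E,F\in\C^{q\times p}$, the system
\begin{equation}\label{syl}
T_{22}Y-XT_{11}=-E,\qquad R_{22}Y-XR_{11}=-F
\end{equation}
has a unique solution $(X,Y)$ \cite{Stewart}. We set $\D(E,F)=Y$ and call $\D$ the \emph{derivative} of the subspace.

To justify this name, recall that the range of $V_1+V_2Y$ is a generalized invariant subspace of the perturbed pair if, for some $X$,
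\[
[-X,\ I_q]\,U^H(A+\Delta A)V\,[I_p;Y]=0,\qquad
[-X,\ I_q]\,U^H(B+\Delta B)V\,[I_p;Y]=0 .
\]
The linear part of these polynomial equations is \eqref{syl} with $E=U_2^H\Delta AV_1$ and $F=U_2^H\Delta BV_1$. By the implicit function theorem, for perturbations of small size $\epsilon$ they have a unique solution near zero, and it satisfies $Y=\D(E,F)+O(\epsilon^2)$. Since $\tan\Theta_{\max}=\Vert Y\Vert_2$, we get
\begin{equation}\label{first}
\Theta_{\max}=\Vert\D(E,F)\Vert_2+O(\epsilon^2).
\end{equation}

\begin{definition}
The optimal constant for the norm $\Vert\cdot\Vert_\star$ is
\[
\kappa_\star=\lim_{\epsilon\to0}\ \sup\Big\{\frac{\Theta_{\max}}{\epsilon}:\Vert[\Delta A;\Delta B]\Vert_\star\le\epsilon\Big\}.
\]
\end{definition}

Thus $\kappa_F$ is the smallest number that can replace $\cond$ in \eqref{zlw}. The constant $\kappa_{\max}$ belongs to the componentwise model in which every entry of $A$ and $B$ may change by at most $\epsilon$. From \eqref{first},
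\begin{equation}\label{kappa}
\kappa_\star=\max\{\Vert\D(E,F)\Vert_2:\Vert[E;F]\Vert_\star\le1\}.
\end{equation}
This holds for $\star=F,2$ in general, and for $\star=\max$ when $U=V=I_n$. Indeed, in these cases $\Vert[E;F]\Vert_\star\le\Vert[\Delta A;\Delta B]\Vert_\star$, with equality for $\Delta A=U_2EV_1^H$ and $\Delta B=U_2FV_1^H$.

Stewart's separations in the spectral norm are given by
\[
\sep_2=\min_{\Vert Y\Vert_2=1}\Vert T_{22}Y-YT_{11}\Vert_2,\qquad
\dif_2^{-1}=\max_{\Vert E\Vert_2,\Vert F\Vert_2\le1}\max\{\Vert X\Vert_2,\Vert Y\Vert_2\},
\]
where $(X,Y)$ in the second formula solves \eqref{syl}. We use $\sep_2$ only when $R=I_n$.

Finally, an algorithm \emph{approximates $\kappa$ within a factor $K$} if it returns a rational $\hat\kappa$ with $\kappa\le\hat\kappa\le K\kappa$. For $\kappa=\kappa_\star$, this means that it returns a valid linear perturbation bound that is at most $K$ times the best one. Algorithms are deterministic, and running time is measured in the bit length of the input.

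\section{Exact expressions for the condition numbers}\label{sec:exact}

Let $Y_1,\dots,Y_{2pq}\in\C^{q\times p}$ be the values of $\D$ on the coordinate basis of the space of pairs $(E,F)$. They are the slices of a third-order tensor. By \eqref{kappa} and the Cauchy--Schwarz inequality,
\begin{equation}\label{kF}
\kappa_F=\max_{\Vert z\Vert_2=1}\Big\Vert\sum_l z_lY_l\Big\Vert_2
=\max_{\Vert u\Vert_2=\Vert v\Vert_2=1}\Big(\sum_l|u^HY_lv|^2\Big)^{1/2},
\end{equation}
which is the spectral norm of that tensor. Sun's condition number is the spectral norm of the matrix representing $\D$, that is,
\begin{equation}\label{s}
s=\max_{\Vert z\Vert_2=1}\Big\Vert\sum_l z_lY_l\Big\Vert_F .
\end{equation}

Next we recall the definition of $\cond$ from \cite[Sections 2 and 6]{ZLW}, where all eigenvalues are assumed distinct. Let $L$ be the matrix of the invertible operator that sends two strictly lower triangular $n\times n$ matrices $(\hat X,\hat Y)$ to the strictly lower triangular parts of $T\hat Y-\hat XT$ and $R\hat Y-\hat XR$. Form a block matrix with $q$ rows and $p$ block columns, whose $(i,j)$ block is the row of $L^{-1}$ that produces $\hat Y_{p+i,j}$. Its spectral norm is $\cond$.

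The $(2,1)$ blocks of $T\hat Y-\hat XT$ and $R\hat Y-\hat XR$ are
\[
T_{22}\hat Y_{21}-\hat X_{21}T_{11}\qquad\text{and}\qquad R_{22}\hat Y_{21}-\hat X_{21}R_{11}.
\]
So $\hat Y_{21}$ depends only on the $(2,1)$ blocks of the right-hand sides, and it is obtained from them by applying $-\D$. Up to sign, zero columns and the order of columns, the block matrix above is therefore $[Y_1,\dots,Y_{2pq}]$. Hence
\begin{equation}\label{c}
\cond^2=\Big\Vert\sum_lY_lY_l^H\Big\Vert_2=\max_{\Vert u\Vert_2=1}\sum_{j=1}^p\sum_l|u^HY_le_j|^2 .
\end{equation}
We also use \eqref{c} as the definition when a diagonal block has a repeated eigenvalue.

By \eqref{kF}, each of the $p$ inner sums in \eqref{c} is at most $\kappa_F^2$. Moreover, $|u^HY_lv|\le\Vert Y_l^Hu\Vert_2$ for a unit vector $v$, and $\Vert Y\Vert_2\le\Vert Y\Vert_F\le\sqrt{\min\{p,q\}}\,\Vert Y\Vert_2$ for $Y\in\C^{q\times p}$. These observations prove the following result.

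\begin{theorem}\label{thm:sandwich}
If the two diagonal blocks of $(T,R)$ have no common eigenvalue, then
\[
\kappa_F\le\cond\le\sqrt p\,\kappa_F,\qquad \kappa_F\le s\le\sqrt{\min\{p,q\}}\,\kappa_F .
\]
\end{theorem}

\begin{remark}
Once \eqref{kF}--\eqref{c} are known, these are standard inequalities between a tensor and its unfoldings (e.g., \cite{WDFS}). They explain the equality $\cond=s$ observed in \cite{ZLW} for $p=1$. Their sharpness for matrix pairs is a separate question, because the $2p^2q^2$ entries of our tensor depend on only $O(p^2+q^2)$ parameters.
\end{remark}

\section{Lower bounds for the overestimation by $\cond$ and $s$}\label{sec:gap}

Let $q\ge p\ge2$ and $\tau>0$. Let $W$ be the $p\times p$ matrix with superdiagonal $(\tau^{-1},1,\dots,1)$ and zeros elsewhere. Take $(A,B)=(T,R)$ with $T_{12}=R_{12}=0$ and
\begin{equation}\label{example}
\begin{aligned}
T_{11}&=\tau^2W,& T_{22}&=\diag(\tau^{-2}I_{p-1},\ \tau^{-1},\ I_{q-p}),\\
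R_{11}&=I_p,& R_{22}&=\tau^{-4}\textstyle\sum_{i=1}^{p-1}e_ie_{i+1}^T .
\end{aligned}
\end{equation}
This pair is regular. All eigenvalues of the first block are $0$, and all those of the second are $\infty$.

Eliminating $X$ from \eqref{syl} gives $T_{22}Y-R_{22}YT_{11}=C$, where $C=-E+FT_{11}$. In terms of the rows $y_i$ of $Y$ and $c_i$ of $C$, this reads
\[
y_i=\tau^2c_i+y_{i+1}W\quad(i<p),\qquad y_p=\tau c_p,\qquad y_i=c_i\quad(i>p).
\]
Consequently,
\[
y_i=\tau c_pW^{p-i}+\tau^2\sum_{k=0}^{p-1-i}c_{i+k}W^k\qquad(i<p).
\]
For $1\le k\le p-1$, the $(1,k+1)$ entry of $W^k$ is $\tau^{-1}$ and every other entry is $0$ or $1$. Thus, as $\tau\to0$, we have $\tau W^k\to e_1e_{k+1}^T$ and $T_{11}\to0$. It follows that $\D$ converges to
\[
\D_0(E,F)=-\begin{bmatrix}E_{p1}J\\0_{1\times p}\\E'\end{bmatrix}.
\]
Here $E_{p1}$ is the $(p,1)$ entry of $E$, the matrix $J$ has the $p-1$ orthonormal rows $e_p^T,\dots,e_2^T$, and $E'$ consists of the last $q-p$ rows of $E$.

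For the limit map,
\[
\Vert\D_0(E,F)\Vert_2^2\le|E_{p1}|^2+\Vert E'\Vert_F^2,\qquad
\Vert\D_0(E,F)\Vert_F^2=(p-1)|E_{p1}|^2+\Vert E'\Vert_F^2,
\]
and the inequality is an equality for $E=e_pe_1^T$. The slices of $\D_0$ satisfy $\sum_lY_lY_l^H=\diag(I_{p-1},0,pI_{q-p})$. Since \eqref{kF}--\eqref{c} are continuous in the slices,
\begin{equation}\label{limits}
\kappa_F\to1,\qquad s\to\sqrt{p-1},\qquad
\cond\to\begin{cases}1,&q=p,\\ \sqrt p,&q>p.\end{cases}
\end{equation}

Now fix a small $\tau$. An arbitrarily small real change of the diagonals of $T_{11}$ and $R_{22}$ makes all eigenvalues distinct. It changes $\D$ arbitrarily little, because the system \eqref{syl} is nonsingular. We have thus proved the next theorem.

\begin{theorem}\label{thm:gap}
Let $p\ge2$, $n\ge2p+1$ and $\eta>0$. There is a real, regular, upper triangular pair of order $n$ with distinct eigenvalues for which both
\[
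\cond\ge(\sqrt p-\eta)\,\kappa_F\qquad\text{and}\qquad s\ge(\sqrt{p-1}-\eta)\,\kappa_F .
\]
Hence, over all regular pairs of order $n$ with distinct eigenvalues, the supremum of $\cond/\kappa_F$ is $\sqrt p$, and that of $\min\{\cond,s\}/\kappa_F$ lies between $\sqrt{p-1}$ and $\sqrt p$.
\end{theorem}

\begin{remark}
For these pairs, $\cond/s$ is close to $\sqrt{p/(p-1)}$. So close agreement of the two condition numbers does not show that either is close to $\kappa_F$.
\end{remark}

\section{Matrix pairs with a prescribed derivative}\label{sec:real}

Let $\Phi:\C^{m\times m}\to\C^{m\times m}$ be linear, with coefficients of modulus at most $1$. Any linear map between matrix spaces takes this form after scaling and zero padding. Put $r=m^4$. Using one term for each coefficient, write
\begin{equation}\label{Phi}
\Phi(Z)=\sum_{k=1}^r(a_k^TZb_k)\,c_kd_k^T,
\end{equation}
where $a_k,b_k,d_k$ are coordinate vectors and $c_k$ is a coordinate vector multiplied by a coefficient. The $m\times r$ matrix $G_a=[a_1,\dots,a_r]$ and its analogues $G_b,G_c,G_d$ have spectral norm at most $\sqrt r$.

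Each term of \eqref{Phi} will be produced by two nearby eigenvalues, one in each diagonal block. Their left and right eigenvectors will carry the four vectors in that term.

Let $0<\eta\le1$, and set
\[
p=q=r+2m,\qquad n=2p,\qquad t=\lceil135r^3/\eta\rceil .
\]
We partition $p\times p$ matrices into blocks of sizes $m,r,m$. For $m\times r$ matrices $G$ and $H$, define
\[
S(G,H)=\begin{bmatrix}I_m&tG&0\\0&I_r&-tH^T\\0&0&I_m\end{bmatrix},\qquad\text{so that}\qquad
S(G,H)^{-1}=\begin{bmatrix}I_m&-tG&-t^2GH^T\\0&I_r&tH^T\\0&0&I_m\end{bmatrix}.
\]
Let $S_1=S(G_b,G_d)$ and $S_2=S(G_c,G_a)$. For $i=1,2$,
\begin{equation}\label{Snorm}
\Vert S_i\Vert_2\le1+t\sqrt r\le2t\sqrt r,\qquad \Vert S_i^{-1}\Vert_2\le1+t\sqrt r+t^2r\le3t^2r .
\end{equation}
For $1\le i\le p$, put
\[
\lambda_i=2i,\qquad \mu_i=\begin{cases}2i+t^{-3},&m<i\le m+r,\\2i+1,&\text{otherwise}.\end{cases}
\]
Our pair is
\begin{equation}\label{pair}
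\begin{gathered}
A=\diag(T_{11},T_{22}),\qquad B=I_n,\\
T_{11}=t^{-4}S_1\diag(\lambda_i)S_1^{-1},\qquad T_{22}=t^{-4}S_2\diag(\mu_i)S_2^{-1}.
\end{gathered}
\end{equation}
It is upper triangular, so we take $U=V=I_n$. Any two of its eigenvalues differ by at least $t^{-7}$. Since $2p+1\le7r$, the bounds \eqref{Snorm} give
\begin{equation}\label{Anorm}
\Vert A\Vert_2\le42r^{5/2}/t\le1 .
\end{equation}

Let $\Sy(Y)=T_{22}Y-YT_{11}$. As $B=I_n$, the solution of \eqref{syl} is
\begin{equation}\label{DB}
Y=\D(E,F)=\Sy^{-1}(-E+FT_{11}),\qquad X=Y+F .
\end{equation}
Diagonalizing $T_{11}$ and $T_{22}$, we obtain
\[
\Sy^{-1}(E)=t^4S_2\big[\Gamma\circ(S_2^{-1}ES_1)\big]S_1^{-1},\qquad \Gamma_{ij}=\frac1{\mu_i-\lambda_j}.
\]
The entries $\Gamma_{m+k,m+k}$, $1\le k\le r$, equal $t^3$. All other entries have modulus at most $1$. Let $\Gamma'$ be $\Gamma$ with those $r$ large entries replaced by zero. Then
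\begin{equation}\label{split}
\begin{split}
t^{-11}\Sy^{-1}(E)={}&\sum_{k=1}^r
\begin{bmatrix}c_k\\e_k/t\\0\end{bmatrix}
\begin{bmatrix}0\\e_k/t\\a_k\end{bmatrix}^T E
\begin{bmatrix}b_k\\e_k/t\\0\end{bmatrix}
\begin{bmatrix}0\\e_k/t\\d_k\end{bmatrix}^T\\
&+t^{-7}S_2\big[\Gamma'\circ(S_2^{-1}ES_1)\big]S_1^{-1}.
\end{split}
\end{equation}
The four vectors in the $k$th summand are column $m+k$ of $S_2$, row $m+k$ of $S_2^{-1}$, column $m+k$ of $S_1$ and row $m+k$ of $S_1^{-1}$, each divided by $t$.

Split each of these vectors into its middle block and the rest. Every summand then expands into $16$ terms. By \eqref{Phi}, the terms free of $1/t$ add up to
\[
\widehat\Phi(E)=\begin{bmatrix}0&0&\Phi(E_{31})\\0&0&0\\0&0&0\end{bmatrix},
\]
where $E_{31}$ is the lower left $m\times m$ block of $E$. Each of the other $15r$ terms has Frobenius norm at most $\Vert E\Vert_F/t$. By \eqref{Snorm}, the last term of \eqref{split} has Frobenius norm at most $t^{-7}(6t^3r^{3/2})^2\Vert E\Vert_F=36r^3\Vert E\Vert_F/t$. Hence
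\begin{equation}\label{err1}
\Vert t^{-11}\Sy^{-1}(E)-\widehat\Phi(E)\Vert_F\le\frac{51r^3}{t}\Vert E\Vert_F .
\end{equation}

It remains to bound the effect of $F$. Since $\Phi$ has $r$ coefficients of modulus at most $1$, we have $\Vert\widehat\Phi(E)\Vert_F\le\sqrt r\Vert E\Vert_F$. With \eqref{err1}, this gives $\Vert t^{-11}\Sy^{-1}(E)\Vert_F\le2\sqrt r\Vert E\Vert_F$ for every $E$. By \eqref{Anorm},
\begin{equation}\label{err2}
\Vert t^{-11}\Sy^{-1}(FT_{11})\Vert_F\le\frac{84r^3}{t}\Vert F\Vert_F .
\end{equation}
Combining \eqref{DB}, \eqref{err1} and \eqref{err2}, we arrive at the main theorem.

\begin{theorem}\label{thm:real}
Let $\Phi$ be a linear map on $\C^{m\times m}$ with coefficients of modulus at most $1$. Let $0<\eta\le1$ and $t=\lceil135m^{12}/\eta\rceil$. The pair $(A,I_n)$ in \eqref{pair}, of order $n=2p=2(m^4+2m)$, satisfies
\begin{equation}\label{main}
\Vert t^{-11}\D(E,F)+\widehat\Phi(E)\Vert_F\le\eta\,\Vert[E;F]\Vert_F\qquad\text{for all }E,F .
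\end{equation}
The matrix $A$ is upper triangular with $\Vert A\Vert_2\le1$. Its eigenvalues are real and at least $t^{-7}$ apart, and it has an eigenvector matrix with condition number at most $6t^3m^6$. If $\Phi$ has rational coefficients, then $A$ is rational and is computable in time polynomial in $\log t$ and the length of the list of coefficients.
\end{theorem}

From now on we take $\eta=n^{-2}$. Since $r\le n/2$ and $n\ge6$, we then have $t\le17n^5\le n^7$. Call $(A,I_n)$, with $p=n/2$, a \emph{restricted pair} if $A$ is rational and upper triangular, $\Vert A\Vert_2\le1$, its eigenvalues are at least $n^{-49}$ apart, and it has an eigenvector matrix with condition number at most $n^{49}$.

\begin{corollary}\label{cor}
Given $\Phi$ on $\C^{m\times m}$ with rational coefficients of modulus at most $1$, one can compute in polynomial time a positive integer $t$ and a restricted pair of order $n=2(m^4+2m)$ such that
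\begin{equation}\label{transfer}
\big|\,t^{-11}\kappa_\star-\Vert\Phi\Vert_{\star\to2}\,\big|\le1/n\qquad(\star=F,2,\max).
\end{equation}
This remains true if $\kappa_\star$ is defined with the constraint $\Delta B=0$. For $\star=2$, it remains true with $\sep_2^{-1}$ or $\dif_2^{-1}$ in place of $\kappa_2$.
\end{corollary}

\begin{proof}
On the set $\Vert[E;F]\Vert_\star\le1$ we have $\Vert[E;F]\Vert_F\le\sqrt2\,p\le n$, and the maximum of $\Vert\widehat\Phi(E)\Vert_2$ is $\Vert\Phi\Vert_{\star\to2}$. So \eqref{transfer} follows from \eqref{kappa} and \eqref{main}. The same argument applies with $F=0$, and for $\star=2$ the resulting constant is $\sep_2^{-1}$.

In the definition of $\dif_2^{-1}$ we have $\Vert[E;F]\Vert_F\le\sqrt n$, and $\Vert X-Y\Vert_2\le1$ by \eqref{DB}. The error is therefore at most $\eta\sqrt n+t^{-11}\le\eta(\sqrt n+1)\le1/n$.
\end{proof}

\begin{remark}
The case $\Delta B=0$ is the ordinary invariant subspace problem treated in \cite{Petkov}. Restricted pairs are already triangular and are polynomially conditioned, so the hardness results below do not come from computing \eqref{gsd} or from exponentially small gaps. The pairs \eqref{pair} are nevertheless far from normal, and our results concern the worst case only.
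\end{remark}

\section{Complexity for perturbations in the Frobenius norm}\label{sec:frob}

We need two known results. The first is the theorem of Motzkin and Straus \cite{MS}. For a graph with edge set $\mathcal E$ and clique number $\omega$,
\begin{equation}\label{ms}
\max\Big\{\sum_{\{i,j\}\in\mathcal E}x_ix_j:\ x\ge0,\ \sum_ix_i=1\Big\}=\frac12\Big(1-\frac1\omega\Big).
\end{equation}
The second assumes the Exponential Time Hypothesis (ETH), which says that 3-SAT requires time exponential in the number of variables. Under ETH, no polynomial-time algorithm approximates
\[
h(G)=\max\{\Vert Gx\Vert_4:x\in\mathbb R^m,\ \Vert x\Vert_2=1\},\qquad G\in\mathbb Q^{m\times m},
\]
within any constant factor. This is due to Barak et al.\ \cite[Theorems 2.5 and 9.4]{BBH}.

\begin{theorem}\label{thm:frob}
The following hold even for restricted pairs, with or without the constraint $\Delta B=0$.
\begin{enumerate}
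\item[(i)] Approximating $\kappa_F$ within the factor $1+1/n$ is NP-hard.
\item[(ii)] Under ETH, no polynomial-time algorithm approximates $\kappa_F$ within any constant factor.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Given a graph with $m\ge3$ vertices and at least one edge, let
\[
\Phi(Z)=\sum_{\{i,j\}\in\mathcal E,\ i<j}Z_{ij}(e_ie_j^T+e_je_i^T).
\]
Replacing the entries of $Z$ by their moduli does not decrease $\Vert\Phi(Z)\Vert_2$. For nonnegative $Z$, the matrix $\Phi(Z)$ is symmetric and nonnegative, so its norm is the maximum of $u^T\Phi(Z)u=2\sum Z_{ij}u_iu_j$ over nonnegative unit vectors $u$. Maximizing over $Z$ first and using \eqref{ms} with $x_i=u_i^2$, we get
\[
\Vert\Phi\Vert_{F\to2}=\rho_\omega:=\sqrt{2(1-1/\omega)}\ge1 .
\]
Apply Corollary~\ref{cor}. An approximation $\hat\kappa$ within the factor $1+1/n$ satisfies
\[
(1-1/n)\rho_\omega\le t^{-11}\hat\kappa\le(1+1/n)^2\rho_\omega .
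\]
The ratio of the two endpoints is at most $1+4/n\le1+2/m^4$. For $2\le\omega<m$,
\[
\frac{\rho_{\omega+1}}{\rho_\omega}=\Big(\frac{\omega^2}{\omega^2-1}\Big)^{1/2}\ge1+\frac1{3m^2}>1+\frac2{m^4}.
\]
So the intervals for different $\omega$ are disjoint, and $\hat\kappa$ determines the clique number.

(ii) Scale a nonzero $G$ so that $\Vert G\Vert_{\max}=1$, and let $g_i^T$ be its rows. Put $\Phi(Z)=\sum_iZ_{ii}g_ig_i^T$. By the Cauchy--Schwarz inequality,
\[
\Vert\Phi\Vert_{F\to2}=\max_{u,v}\Big(\sum_i|g_i^Tu|^2|g_i^Tv|^2\Big)^{1/2}=\max_u\Vert Gu\Vert_4^2,
\]
where $u,v$ are complex unit vectors. If $u=x+\mathrm iy$ with $x,y$ real, the triangle inequality gives $\Vert Gu\Vert_4^2\le\Vert Gx\Vert_4^2+\Vert Gy\Vert_4^2\le h(G)^2$. Hence $\Vert\Phi\Vert_{F\to2}=h(G)^2\ge1$. By Corollary~\ref{cor}, a constant-factor approximation of $\kappa_F$ yields one of $h(G)$.
\end{proof}

\begin{remark}
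Both choices of $\Phi$ are known in the tensor setting. The use of \eqref{ms} goes back to Nesterov (see \cite{HL}), and the relation with $h(G)$ is in \cite{BBH}. The new step is Theorem~\ref{thm:real}. Conversely, the slices $Y_l$ of a rational triangular pair are computable in polynomial time. Thus approximating $\kappa_F$ within a constant factor is equivalent to approximating the complex spectral norm of a rational third-order tensor within a constant factor. We do not know whether ETH can be weakened to $\mathrm P\ne\mathrm{NP}$ in (ii).
\end{remark}

\section{Complexity for spectral norm and componentwise perturbations}\label{sec:spec}

For $\kappa_2$ and $\kappa_{\max}$ we obtain much larger factors under weaker assumptions. For $x\in\C^N$, write $\Vert x\Vert_{L^\alpha}=(N^{-1}\sum_i|x_i|^\alpha)^{1/\alpha}$. We start from a result of Bri\"et, Regev and Saket.

\begin{lemma}[{\cite[Lemmas 3.2, 3.3 and 4.1]{BRS}}]\label{lem:brs}
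Given the rational orthogonal projector $P$ onto a subspace $\mathcal H\subseteq\mathbb R^N$, it is NP-hard to distinguish between the following cases.
\begin{enumerate}
\item[(a)] $\mathcal H$ contains a vector with all entries $\pm1$.
\item[(b)] $\Vert f\Vert_{L^1}\le\frac45\Vert f\Vert_{L^2}$ for all $f\in\mathcal H$.
\end{enumerate}
\end{lemma}

Any constant in $(\sqrt{2/\pi},1)$ may replace $4/5$. The subspace is the range of the operator built in \cite[Sections 3.1 and 4.1]{BRS}. It is described by integer data, so $P$ is computable in polynomial time. See also \cite[Remark 5.3]{Bhatti} for this formulation.

We amplify the gap by tensor powers. Let $N\ge2$, $k\ge1$ and $Q=N^{-1/2}P$. Regard $z\in\C^{N^{2k}}$ as an array with $2k$ indices, and let $\mathrm{sym}(z)$ be its average over all permutations of the indices. For such an array $w$ and a set $I\subseteq\{1,\dots,2k\}$, let $w_I$ be the matrix whose rows are labelled by the indices in $I$ and whose columns are labelled by the others. Define
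\begin{equation}\label{M}
M(z)=w_{\{1,\dots,k\}}\in\C^{N^k\times N^k},\qquad w=Q^{\otimes2k}\,\mathrm{sym}(z),
\end{equation}
and let $\beta_k=\max\{\Vert M(z)\Vert_2:\Vert z\Vert_{\max}\le1\}$.

\begin{lemma}\label{lem:amp}
We always have $\beta_k\le1$. In case (a), $\beta_k=1$. In case (b), $\beta_k\le(2k+1)^{1/4}\,0.9^k$.
\end{lemma}

\begin{proof}
Let $\Vert z\Vert_{\max}\le1$ and $\sigma=\mathrm{sym}(z)$, so that $\Vert\sigma\Vert_{\max}\le1$. Then $\Vert M(z)\Vert_F\le N^{-k}\Vert\sigma\Vert_2\le1$. If $f\in\mathcal H$ has entries $\pm1$, then $M(f^{\otimes2k})=N^{-k}f^{\otimes k}(f^{\otimes k})^T$ has norm $1$. This proves the first two claims.

Assume (b). Let $x\in\C^N$ and $f=Px$. For each real $\theta$, the vector $\mathrm{Re}(e^{\mathrm i\theta}f)$ lies in $\mathcal H$. Averaging (b) over $\theta\in[0,2\pi]$ and applying the Cauchy--Schwarz inequality gives
\[
\frac2\pi\Vert f\Vert_{L^1}\le\frac45\cdot\frac1{\sqrt2}\Vert f\Vert_{L^2},
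\qquad\text{and hence}\qquad \Vert f\Vert_{L^1}\le0.9\Vert f\Vert_{L^2}.
\]
By H\"older's inequality, used twice,
\[
\Vert f\Vert_{L^2}^2=N^{-1}f^Hx\le\Vert x\Vert_{L^4}\Vert f\Vert_{L^{4/3}}
\le\Vert x\Vert_{L^4}\Vert f\Vert_{L^1}^{1/2}\Vert f\Vert_{L^2}^{1/2}
\le\sqrt{0.9}\,\Vert x\Vert_{L^4}\Vert f\Vert_{L^2}.
\]
Since $\Vert Qx\Vert_2=\Vert f\Vert_{L^2}$, it follows that $\Vert Qx\Vert_2^4\le0.81\Vert x\Vert_{L^4}^4$.

A standard complex Gaussian vector $g\in\C^N$ has the fourth moments
\begin{equation}\label{wick}
\mathbb E\,g_ag_b\bar g_c\bar g_d=\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}.
\end{equation}
Therefore
\begin{equation}\label{base}
\mathbb E|g^TQx|^4=2\Vert Qx\Vert_2^4\le\frac{1.62}N\sum_i|x_i|^4\qquad(x\in\C^N).
\end{equation}
Take independent copies $g^{(1)},\dots,g^{(2k)}$ of $g$, and put $\xi=(g^{(1)}\otimes\dots\otimes g^{(2k)})^Tw$, with $w$ as in \eqref{M}. We estimate $\mathbb E|\xi|^4$ from both sides.

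For the upper bound, write $\xi=(g^{(1)})^TQx$, where
\[
x_i=(g^{(2)}\otimes\dots\otimes g^{(2k)})^TQ^{\otimes(2k-1)}\sigma^{(i)}
\]
and $\sigma^{(i)}$ is the slice of $\sigma$ with first index $i$. Apply \eqref{base} conditionally on $g^{(2)},\dots,g^{(2k)}$. Each $x_i$ has the same form as $\xi$, with one index fewer, so the step can be repeated. After $2k$ steps,
\begin{equation}\label{upper}
\mathbb E|\xi|^4\le\Big(\frac{1.62}N\Big)^{2k}\sum_{i_1,\dots,i_{2k}}|\sigma_{i_1\dots i_{2k}}|^4\le1.62^{2k}.
\end{equation}

For the lower bound, expand $|\xi|^4$ and use \eqref{wick} in each of the $2k$ positions. With $a,b,c,d$ running over multi-indices,
\begin{equation}\label{cuts}
\mathbb E|\xi|^4=\sum_{a,b,c,d}w_aw_b\bar w_c\bar w_d\prod_{j=1}^{2k}(\delta_{a_jc_j}\delta_{b_jd_j}+\delta_{a_jd_j}\delta_{b_jc_j})
=\sum_{I\subseteq\{1,\dots,2k\}}\mathrm{tr}\big((w_Iw_I^H)^2\big).
\end{equation}
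Here $I$ records the positions in which the first pairing is chosen. The term belonging to $I$ is at least $\Vert w_I\Vert_2^4$. Since $w$ is symmetric, $w_I=M(z)$ whenever $|I|=k$. Thus
\[
\mathbb E|\xi|^4\ge\binom{2k}k\Vert M(z)\Vert_2^4\ge\frac{4^k}{2k+1}\Vert M(z)\Vert_2^4 .
\]
Comparison with \eqref{upper} gives $\Vert M(z)\Vert_2^4\le(2k+1)\,0.81^{2k}$, as claimed.
\end{proof}

\begin{remark}
Amplifying the hardness of matrix norms by tensor powers is an idea used in \cite{BV}, and combining it with a Gaussian embedding is taken from \cite{BGGLT}. The sum in \eqref{cuts} is, up to normalization, the acceptance probability of the product test analyzed by Harrow and Montanaro \cite{HM}. The symmetrization in \eqref{M} lets us pass from that sum to the spectral norm of a single matrix.
\end{remark}

\begin{theorem}\label{thm:spec}
Let $\kappa$ be any one of $\kappa_2$, $\kappa_{\max}$, $\sep_2^{-1}$ and $\dif_2^{-1}$. The following hold even for restricted pairs.
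\begin{enumerate}
\item[(i)] For every constant $K\ge1$, approximating $\kappa$ within the factor $K$ is NP-hard.
\item[(ii)] Let $0<\delta<1$. No polynomial-time algorithm approximates $\kappa$ within the factor $2^{(\log n)^{1-\delta}}$, unless every problem in NP can be solved in time $2^{(\log\ell)^{O(1)}}$ on inputs of length $\ell$.
\end{enumerate}
For $\kappa_2$ and $\kappa_{\max}$, both statements remain true under the constraint $\Delta B=0$.
\end{theorem}

\begin{proof}
Take an instance of Lemma~\ref{lem:brs} of bit length $\ell\ge N\ge2$, and put $m=N^{2k}$. For $Z\in\C^{m\times m}$ with diagonal $z$, let $\Phi(Z)$ be $M(z)$ padded with zeros to size $m\times m$. In both the spectral norm and the maximum norm, the diagonals of the matrices in the unit ball are exactly the vectors with $\Vert z\Vert_{\max}\le1$. Hence
\[
\Vert\Phi\Vert_{2\to2}=\Vert\Phi\Vert_{\max\to2}=\beta_k .
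\]
The coefficients of $\Phi$ have modulus at most $\beta_k\le1$. They are rational, because $Q^{\otimes2k}=N^{-k}P^{\otimes2k}$. They can be computed in time $\ell^{O(k)}$, since $\mathrm{sym}$ averages over multi-indices that agree after sorting.

Corollary~\ref{cor} now gives, in time $\ell^{O(k)}$, a restricted pair whose order satisfies $2^k\le n\le N^{11k}$. By \eqref{transfer} and Lemma~\ref{lem:amp},
\[
t^{-11}\kappa\ge\tfrac12\ \text{ in case (a)},\qquad
t^{-11}\kappa\le2(2k+1)^{1/4}\,0.9^k\ \text{ in case (b)}.
\]
So an approximation within any factor less than
\[
K_k=\frac{(10/9)^k}{4(2k+1)^{1/4}}
\]
distinguishes the two cases. Since $K_k\to\infty$, a sufficiently large constant $k$ proves (i).

For (ii), take $k=\lceil(\log\ell)^{1/\delta}\rceil$. Then $\log n\le11k\log\ell\le11k^{1+\delta}$, and so $(\log n)^{1-\delta}\le11k^{1-\delta^2}=o(k)$. On the other hand, $\log K_k\ge k/7$ for large $k$. Thus $2^{(\log n)^{1-\delta}}<K_k$ for all large $\ell$. The supposed algorithm would then decide the problem of Lemma~\ref{lem:brs} in time $\ell^{O(k)}=2^{(\log\ell)^{O(1)}}$.
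\end{proof}

\begin{remark}
Polynomial factors are attainable. For a triangular pair, \eqref{kappa} gives $\kappa_F\le\kappa_2\le\sqrt p\,\kappa_F$ and $\kappa_F\le\kappa_{\max}\le\sqrt{2pq}\,\kappa_F$. By Theorem~\ref{thm:sandwich}, the numbers $\sqrt p\,\cond$ and $\sqrt{2pq}\,\cond$ therefore approximate $\kappa_2$ and $\kappa_{\max}$ within the factors $p$ and $p\sqrt{2q}$. Unless NP has quasi-polynomial algorithms, no polynomial-time bound reduces these losses to a power of $\log n$, or even to $2^{(\log n)^{0.99}}$.
\end{remark}

\section{Examples}\label{sec:ex}

The decimal values below are quoted from \cite{ZLW}. All other values are obtained in closed form.

\subsection{On the pair tested by Zhang, Li and Wei}

Table~3 of \cite{ZLW} concerns a pair of order $5$. Theorem~\ref{thm:sandwich} shows that $\kappa_F=s$ for $p=1$ and for $p=4$. For $p=1$, the reported value $\cond=0.22248707$ is thus optimal. For $p=4$, the optimal constant is $s=0.22389717$, and $\cond=0.25778842$ exceeds it by about $15\%$. For $p=2,3$, the theorem forces $s\le\sqrt2\,\kappa_F$ and $\cond\le\sqrt3\,\kappa_F$. No pair of this order can exhibit a large gap.

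\subsection{On the comparison of $\cond$ and $s$}

Let $\zeta=e^{2\pi\mathrm i/p}$, and consider the diagonal pair
\begin{equation}\label{diagonal}
A=\diag(\zeta,\zeta^2,\dots,\zeta^p,1),\qquad B=\diag(I_p,0),
\end{equation}
whose eigenvalues are distinct. Here $q=1$, and \eqref{syl} gives $\D(E,F)=-E+FT_{11}$ with $T_{11}$ unitary. Hence $\kappa_F=s=\sqrt2$ and $\cond=\sqrt{2p}$. So the factor $\sqrt p$ is attained exactly, for every $p$.

Table~\ref{tab} sets this pair beside the limits \eqref{limits}. Each of the two condition numbers can be optimal, exactly or in the limit, while the other loses about $\sqrt p$. Both can also lose that much at once.

\begin{table}[ht]
\centering
\caption{Overestimation of the optimal constant for $p\ge2$}\label{tab}
\begin{tabular}{lccc}
\toprule
pair & $n$ & $\cond/\kappa_F$ & $s/\kappa_F$\\
\midrule
\eqref{diagonal} & $p+1$ & $\sqrt p$ & $1$\\
\eqref{example}, $\tau\to0$ & $2p$ & $1$ & $\sqrt{p-1}$\\
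\eqref{example}, $\tau\to0$ & $\ge2p+1$ & $\sqrt p$ & $\sqrt{p-1}$\\
\bottomrule
\end{tabular}
\end{table}

\end{document}
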